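# Unbiased Losses for Nash Equilibria in Normal-Form Games Need Two Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The unbiased loss of Gemp, Marris and Piliouras for approximate Nash equilibria multiplies two independent payoff samples. We prove that removing the second sample has an exponential cost. In $n$-player, two-action games, any one-sample unbiased loss whose minimizers are $10^{-6}$-Nash equilibria needs $2^{\Omega(n)}$ bits of parameters, whereas $O(n\log n)$ bits suffice with two samples. The reason is geometric. The space of games is covered by $2^{O(n\log n)}$ convex sets that each share an approximate equilibrium, but every partition into such sets has doubly exponentially many parts. We complement this with nearly tight bounds on the signal carried by a one-sample loss, and with an extension to nonlinear estimators and noiseless payoffs.

## 1 Introduction

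Most objectives in machine learning are averages of a score computed from one data point. Gemp et al. (2024) brought Nash equilibrium (NE) almost into this form. Their loss is the squared norm of the players' projected, entropy-regularized gradients. It is bounded and Lipschitz on the relevant domain, and its minimizers are approximate equilibria. To estimate it without bias, however, one plays the game twice and multiplies the outcomes.

The second play has a price. Multiplying two noisy quantities inflates the variance, which has motivated work on alternatives (Meng et al., 2025). One might expect a better formula to avoid it, perhaps with a few auxiliary variables. That is what happens for the variance of a random variable: a direct loss needs two samples, but one is enough if the mean is learned as well. We therefore ask:

$$\textbf{Is there a succinct loss for Nash equilibria that needs only one sample?}$$

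**Our results.** The answer is no, even if the loss is non-convex, has auxiliary variables, and comes with a computationally unbounded rule for turning parameters into strategies. We prove the following.

- Every one-sample loss for constant-accuracy NE has exponentially many bits of parameters (Theorem 1). This holds however ill-conditioned the loss is allowed to be.
- However many parameters it has, a bounded one-sample loss separates equilibria from non-equilibria by only an exponentially small margin. At inverse-polynomial accuracy, the best margin is $m^{-n}$ up to polynomial factors, where $m$ is the number of actions. It is attained by regressing the entire payoff tensor (Theorem 2 and Proposition 1).
- An exponential obstruction remains for arbitrary nonlinear functions of one play, even when payoffs are observed exactly (Theorem 3).
- Correlated equilibria do have one-sample losses of polynomial size (Proposition 2).

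## 2 Preliminaries

A game with $n$ players and $m$ actions each is a tensor $u=(u_k(\boldsymbol a))_{k,\boldsymbol a}$ in the cube $\mathcal G_{n,m}=[0,1]^{nm^n}$. Payoffs extend multilinearly to the set $\mathcal X$ of mixed profiles. A profile $\boldsymbol x\in\mathcal X$ is an $\epsilon$-NE if $u_k(l,x_{-k})\le u_k(\boldsymbol x)+\epsilon$ for every player $k$ and action $l$. Throughout, $\epsilon_0=10^{-6}$, and asymptotic notation refers to $n\to\infty$.

**Definition 1 (Calibrated Loss).** A *loss* consists of a parameter set $\Theta$, a decoder $\boldsymbol x:\Theta\to\mathcal X$ that does not depend on the game, and a function $\mathcal L:\Theta\times\mathcal G_{n,m}\to\mathbb R$. Its *size* is $\log_2|\Theta|$ and its *value* is $V(u)=\inf_\theta\mathcal L(\theta;u)$. For $\gamma\ge0$, it is *$(\epsilon,\gamma)$-calibrated* if, for every $u$, the set
$$\{\theta:\mathcal L(\theta;u)\le V(u)+\gamma\}$$
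is nonempty and all its elements decode to $\epsilon$-NE of $u$. We call $\gamma$ the *margin*.

An *oracle* for $u$ is a random tensor $U\in\mathcal G_{n,m}$ with mean $u$. It models a noisy simulator of the game.

**Definition 2 (One-Sample Loss).** A loss is *one-sample* if there is an estimator $\ell$ with $\mathbb E\,\ell(\theta,U)=\mathcal L(\theta;u)$ for every $\theta$, every $u$ and every oracle $U$ for $u$.

The estimator may be randomized and may read as many entries of $U$ as it likes. Averaging it over a minibatch does not change $\mathcal L$. A *two-sample* loss is defined in the same way, with two independent draws from the oracle.

## 3 Related Work

The loss of Gemp et al. (2024), with unit weights, is
$$\mathcal L^\tau(\boldsymbol x)=\sum_k\|\Pi(\nabla_{x_k}u_k-\tau\ln x_k)\|^2,$$
where $\Pi$ subtracts the mean of a vector. It is a two-sample loss. Take $\tau=\epsilon/(2\ln m)$ and keep all probabilities at least $e^{-1/\tau}/m$. The bounds in their Appendix A then show that it is $(\epsilon,\epsilon^2/8)$-calibrated, bounded by $O(nm)$, and Lipschitz with constant $e^{1/\tau}\mathrm{poly}(n,m)$. Rescaling and discretizing it (Lemma 2) gives the first row of Table 1.

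| Loss | Samples | Size | Margin |
|---|---|---|---|
| Projected-gradient norm | 2 | $O(n\log n)$ | $\Omega(1/n)$ |
| Regression (Proposition 1) | 1 | $O(n2^n)$ | $\Omega(2^{-n}/n)$ |
| Any loss (Theorems 1 and 2) | 1 | at least $2^{\Omega(n)}$ | at most $2^{-\Omega(n)}$ |

*Table 1: Losses with values in $[-1,1]$ for $\epsilon_0$-NE of two-action games.*

Gemp et al. also explain why several particular losses are biased under sampled play. The Nash Advantage Loss of Meng et al. (2025) avoids a product of samples by using a stop-gradient. It thus specifies an update direction, and falls outside Definition 1. We know of no earlier lower bound that applies to all one-sample losses for Nash equilibria.

The need for two samples is familiar from Bellman residual minimization (Baird, 1995). The closest general theory is property elicitation, where the basic constraint is that level sets must be convex (Lambert et al., 2008; Frongillo and Kash, 2015). Casalaina-Martin et al. (2017) showed that a second observation can sharply reduce the report dimension, for example for the $2$-norm of a distribution. That separation concerns exact elicitation of a statistic with curved level sets. In our problem, the games for which a given profile is an $\epsilon$-NE already form a convex polytope, so the shape of a single such set gives no obstruction.

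Approximate NE has exponential query and communication complexity (Babichenko, 2016; Rubinstein, 2016; Babichenko and Rubinstein, 2017). Those results do not bound the size of a loss, because a small loss can be expensive to minimize. For example, $\mathcal L(\boldsymbol a;u)=-u_1(\boldsymbol a)$ has size $n$ when $m=2$.

We borrow three ideas from that literature. Our games use the layered path embedding of Hirsch et al. (1989), with error-correcting codes as in Rubinstein (2016). We use an input that can be completed in two ways, as in the critical block sensitivity bound of Göös and Rubinstein (2018). Finally, our argument has the outline of a corruption bound (Razborov, 1992), with convex sets in place of rectangles.

## 4 Nash Equilibrium as One-Sample Optimization

We first treat finite parameter sets, then continuous ones, and finally estimators that go beyond Definition 2. All proofs are deferred to the appendix.

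### 4.1 Connection to Convex Partitions

Call a set of games an *$\epsilon$-cell* if it is convex and some single profile is an $\epsilon$-NE of all its members.

**Lemma 1.** *A loss is one-sample if and only if $\mathcal L(\theta;\cdot)$ is affine for every $\theta$. If such a loss is $(\epsilon,0)$-calibrated and $\Theta$ is finite, then $\mathcal G_{n,m}$ can be partitioned into at most $|\Theta|$ $\epsilon$-cells.*

Covering by cells is cheap. In a two-action game, rounding an exact equilibrium to a grid of spacing at most $\epsilon/(2n)$ gives an $\epsilon$-NE. Hence $O(n/\epsilon)^n$ cells cover $\mathcal G_{n,2}$. Our main result says that making the cells disjoint costs another exponential.

**Theorem 1 (Size).** *Every partition of $\mathcal G_{n,2}$ into $\epsilon_0$-cells has at least $2^{2^{\Omega(n)}}$ parts. Consequently, every $(\epsilon_0,0)$-calibrated one-sample loss has size at least $2^{\Omega(n)}$.*

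Duplicating actions extends the theorem to every $m\ge2$.

### 4.2 Continuous Parameters

**Lemma 2.** *Let $\Theta\subseteq[0,1]^p$. Suppose $\mathcal L$ is $\Lambda$-Lipschitz in $\theta$ for $\|\cdot\|_\infty$ and is $(\epsilon,\gamma)$-calibrated with $\gamma>0$. Then its restriction to some subset of $\Theta$ is $(\epsilon,\gamma/2)$-calibrated and has size at most $p\log_2(1+2\Lambda/\gamma)$.*

A one-sample loss for $\epsilon_0$-NE therefore satisfies
$$p\log_2(1+2\Lambda/\gamma)\ge2^{\Omega(n)}.$$
If its parameters are the strategies and polynomially many auxiliary variables, then $\Lambda/\gamma$ is doubly exponential in $n$.

### 4.3 Margins

A huge parameter set might be acceptable if it were represented implicitly. The next result shows that the signal would still be exponentially weak.

**Theorem 2 (Margin).** *Let $\mathcal L$ be an $(\epsilon,\gamma)$-calibrated one-sample loss with values in $[-1,1]$, on any parameter set.*

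*(a) If $m=2$ and $\epsilon=\epsilon_0$, then $\gamma\le2^{-\Omega(n)}$.*

*(b) If $n,m\ge2$ and $\epsilon\le1/(128n^3m^2)$, then $\gamma\le8m^{-n}$.*

Part (b) uses only games that can be solved by iterated strict dominance with $nm$ payoff queries. So one-sample losses are weak even on games whose equilibria are easy to find.

### 4.4 Nonlinear Estimators and Exact Payoffs

An estimator could apply a nonlinear function to what it sees, in the hope that the resulting bias leaves its minimizers near equilibrium. Define the *view* of $u$ at a joint action $\boldsymbol a$ as
$$u[\boldsymbol a]=(u_k(l,a_{-k}))_{k,l}.$$
This is the information in one draw of the "Sample Others" estimator of Gemp et al.

**Theorem 3 (One Play).** *Let $m=2$ and $\epsilon=\epsilon_0/(2n)$. Let $\Theta$ be finite and let $\ell$ be an arbitrary real-valued function.*

*(a) (Noisy payoffs.) Draw $\boldsymbol a$ from any distribution depending only on $\theta$. Suppose that for every oracle $U$, all minimizers of $\mathbb E\,\ell(\theta,\boldsymbol a,U[\boldsymbol a])$ decode to $\epsilon$-NE of $\mathbb EU$. Then $\log_2|\Theta|\ge2^{\Omega(n)}$.*

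*(b) (Exact payoffs.) Suppose $|\ell|\le1$ and the loss $\mathcal L(\theta;u)=\mathbb E_{\boldsymbol a\sim\boldsymbol x(\theta)}\,\ell(\theta,\boldsymbol a,u[\boldsymbol a])$ is $(\epsilon,\gamma)$-calibrated with $0<\gamma\le1$. Then $\log_2|\Theta|\ge\gamma^2\,2^{\Omega(n)}$.*

Part (b) is the setting of Gemp et al., in which sampled play is the only source of randomness. With two plays, their loss achieves this accuracy with polynomial size and inverse-polynomial margin. Their Figure 1 shows NashConv failing under a single play. By part (b), every succinct replacement with a non-negligible margin also fails on some large game.

## 5 Analysis

We now construct the games behind Theorem 1 and state the four lemmas that prove it. Assume $n$ is sufficiently large.

**Codewords.** Let $d=\lfloor n/2\rfloor$ and $\eta=10^{-6}$, and write $\langle y,y'\rangle=\frac1d\sum_k y_ky'_k$. Let $N=2^{\Omega(n)}$ be the largest integer with $200(N+1)\le e^{\eta^2d/5}$. The vertex set is $W=\{0,\dots,N\}\times[200]$, and we call the first coordinate of a vertex its *block*.

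Fix vectors $c_w\in\{\pm1\}^d$, for $w\in W$, with $|\langle c_v,c_w\rangle|\le\eta$ whenever $v\ne w$. Random vectors work, since by Hoeffding's inequality they fail with probability at most $|W|^2e^{-\eta^2d/2}<1$.

**Graphs.** For a permutation $\pi$ of $\{0,\dots,N\}$, put $j(\pi)=\pi^{-1}(0)$. Draw the edges $(i,h)\to(i,h+1)$ within each block, and the edges $(i,200)\to(\pi(i),1)$ for $i\ne j(\pi)$.

This graph consists of one path, from the *source* $o=(0,1)$ to the *sink* $(j(\pi),200)$, and possibly some cycles of length at least $200$. We write $v^-$ and $v^+$ for the predecessor and successor of $v$.

**Targets.** Given $a\in\{\pm1\}^d$, let $\rho_w=\langle a,c_w\rangle$, and call $w$ *heavy* if $\rho_w\ge0.01$. Let $v=v(a)$ maximize $\rho_v$, with ties broken in a fixed order. If $v$ is the sink, let $v^+$ stand for $(r,1)$, where $r$ is uniform in $[N]$.

Set $\alpha=\rho_{v^-}$ if $v^-$ exists and is heavy, and $\alpha=0$ otherwise. Define $\beta$ from $v^+$ in the same way, and put $\kappa=\rho_v+\max(\alpha,\beta)$. The *target* of $a$ is given by the first rule that applies:

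1. *Reset:* the source $o$, if $\rho_v<0.1$.
2. *Forward:* $v^+$, if $\kappa\ge0.9$ and $\alpha=0$.
3. *Backward:* $v^-$ (or $o$ when $v=o$), if $\kappa\le0.8$ and $\beta=0$.
4. *Stay:* $v$.

Let $f^\pi(a)\in[-1,1]^d$ be the expected codeword of the target.

**Games.** For $k\in[d]$, player $k$ chooses $a_k\in\{\pm1\}$ and player $d+k$ chooses $b_k\in\{\pm1\}$. Their payoffs are
$$u^\pi_k=\tfrac12+\tfrac18a_kb_k,\qquad u^\pi_{d+k}=\tfrac12+\tfrac18b_k\big(f^\pi_k(a)-a_k\big).$$
If $n$ is odd, the last player always receives $\frac12$. All payoffs lie in $[\frac14,\frac34]$.

The *label* of a profile $\boldsymbol x$ is the first block $i$ that maximizes $\langle\mathbb E_{\boldsymbol x}a,c_{(i,200)}\rangle$. It does not depend on $\pi$.

**Lemma 3 (Equilibria Name the Sink).** *Every $10^{-5}$-NE of $u^\pi$ has label $j(\pi)$.*

Next we give these games linear coordinates. Let $e_i$ denote a standard basis vector.

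- For $r\in[N]$, let $\phi(r)$ be the vector $(c_{(r,1)},e_r)$ minus its mean over $[N]$. Set $\phi(0)=0$.
- For $0\le i\le N$, let $\psi(i)$ be the vector $(c_{(i,200)},e_i)$ minus its mean over $\{0,\dots,N\}$.

These vectors have Euclidean norm at most $R=2\sqrt{d+1}$. The *table* $t(\pi)$ concatenates a *successor entry* $\phi(\pi(i))$ for each block $i$ and a *predecessor entry* $\psi(\pi^{-1}(r))$ for each block $r\in[N]$.

**Lemma 4 (Linearization).** *There is an affine map $t\mapsto u(t)\in\mathbb R^{n2^n}$ with $u(t(\pi))=u^\pi$ for all $\pi$. Each of its coordinates is $40$-Lipschitz for the Euclidean norm.*

For $r\in[N]$, the *cut table* $t(\pi;r)$ erases the edge entering block $r$. That is, it sets to zero the predecessor entry of $r$ and the successor entry of $\pi^{-1}(r)$. Two blocks now lack a successor, and the table does not record which of them held the sink:
$$t(\pi;r)=t(\pi';r),\qquad\text{where }\pi'=(0\ r)\circ\pi\text{ and }j(\pi')=\pi^{-1}(r)\ne j(\pi).\tag{1}$$

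**Lemma 5 (Large Convex Hulls Nearly Contain Their Cuts).** *Let $A$ be a set of at least $e^{-D}(N+1)!$ permutations, and let $1\le s\le N/2$ be an integer. For independent uniform $\pi\in A$ and $r\in[N]$,*
$$\mathbb E\,\mathrm{dist}\big(t(\pi;r),\ \mathrm{conv}\,t(A)\big)\le\frac{6RD}{s}+\frac{10Rs}{\sqrt N}.$$

Being close to a cell is not enough, because cells can be very thin. Gaussian noise converts closeness into probability of membership.

**Lemma 6 (Smoothing).** *Let $C$ be convex, let $Z$ be a standard Gaussian vector, and let $F(t)=\Pr[t+\delta Z\in C]$. Then $F$ is log-concave. If $D\ge1$ and $F(t)\ge e^{-D}$, then for every $t'$,*
$$F(t')\ge F(t)\exp\big(-0.01-51D\|t-t'\|^2/\delta^2\big).$$

The lemmas combine as follows. If a partition has few cells, a typical noisy table lies in a large cell whose label is its sink block. Cutting a random edge barely lowers the probability of landing in that cell. By (1), a noisy cut table then receives each of two different labels with probability above $\frac12$, which is impossible.

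## 6 Constructions

The obvious one-sample loss learns the whole game and then solves it.

**Proposition 1 (Regression).** *For $\epsilon\in(0,1)$, there is a one-sample loss with values in $[-1,1]$ and size $nm^n\log_2(\lceil2/\epsilon\rceil+1)$ that is $(\epsilon,\epsilon^2/(8nm^n))$-calibrated.*

Thus Theorem 1 is tight up to the constant in the exponent, and Theorem 2(b) is tight up to a factor $64n/\epsilon^2$.

Correlated equilibria behave differently. A distribution over joint actions is an *$\epsilon$-correlated equilibrium* if no player gains more than $\epsilon$ by applying a fixed map to their own action.

**Proposition 2 (Correlated Equilibria).** *There is a one-sample loss of size $O(nm^2\epsilon^{-2}\log m\,\log(2/\epsilon))$, with a decoder to distributions over joint actions, whose minimizers all decode to $\epsilon$-correlated equilibria.*

## 7 Conclusion

Two is the least number of samples with which approximate Nash equilibria of general normal-form games can be obtained by minimizing a succinct unbiased loss. With one sample, both the size and the inverse margin are exponential in the number of players.

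Our results concern minimization of a single objective. They do not exclude stop-gradient or min-max methods, or losses for succinct classes such as polymatrix games. We have not optimized $\epsilon_0$ or the constants in the exponents, which are very small except in Theorem 2(b). We leave open the largest accuracy parameter for which Theorem 1 holds, and whether the dependence on the margin can be removed from Theorem 3(b).

# Appendix

## A Lower Bound on Size

### A.1 Losses and Partitions

**Proof of Lemma 1.** An affine loss is its own unbiased estimator. Conversely, the constant oracle shows that the mean of $\ell(\theta,u)$ over its internal randomness is $\mathcal L(\theta;u)$. Oracles supported on two tensors then show that $\mathcal L(\theta;\cdot)$ is affine.

Now order $\Theta$ and assign each game to its first minimizer. The games assigned to $\theta$ are defined by strict and weak affine inequalities, so they form a convex set. The profile $\boldsymbol x(\theta)$ is an $\epsilon$-NE of each of them. ∎

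**Proof of Lemma 2.** Divide $[0,1]^p$ into at most $(1+2\Lambda/\gamma)^p$ cubes of side at most $\gamma/(2\Lambda)$. Keep one point of $\Theta$ from each cube that meets $\Theta$. This raises the value by at most $\gamma/2$. A point within $\gamma/2$ of the new value is therefore within $\gamma$ of the old one. ∎

### A.2 Equilibria of the Hard Games

If $q$ vertices are heavy for $a$, Cauchy–Schwarz applied to $a$ and the sum of their codewords gives $(0.01q)^2\le q+\eta q^2$. Hence
$$\text{every }a\text{ has at most }2\cdot10^4\text{ heavy vertices.}\tag{2}$$

**Proof of Lemma 3.** Fix a $10^{-5}$-NE. Write $\bar a=\mathbb Ea$, $\bar b=\mathbb Eb$, $\Delta_k=\mathbb Ef_k^\pi(a)-\bar a_k$ and $\epsilon'=8\cdot10^{-5}$.

*Step 1: the profile is close to a fixed point.* Deviations to the action $+1$ give
$$(1-\bar b_k)\Delta_k\le\epsilon',\qquad(1-\bar a_k)\bar b_k\le\epsilon'.$$
If $\Delta_k>2\epsilon'$, the first inequality gives $\bar b_k>\frac12$. The second then gives $\Delta_k\le1-\bar a_k<2\epsilon'$, a contradiction. Deviations to $-1$ treat the other sign, so $|\Delta_k|\le2\epsilon'$.

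A *sample* is a pair $(a,r)$, where $a$ is drawn from the equilibrium and $r$ is the uniform index used at the sink. Call it *good* if $(r,1)$ is not heavy and $|\rho_w-\langle\bar a,c_w\rangle|\le\eta$ for all $w$. By Hoeffding's inequality and (2), a sample is bad with probability at most
$$2|W|e^{-\eta^2d/2}+2\cdot10^4/N\le\eta.$$

Let $\lambda$ be the law of the target conditioned on the sample being good. Each coordinate of $\bar a$ is within $2\epsilon'+2\eta$ of the corresponding coordinate of $\sum_v\lambda_vc_v$. Near-orthogonality of the codewords gives, for all $w$ and all good samples,
$$|\langle\bar a,c_w\rangle-\lambda_w|\le0.001,\qquad|\rho_w-\lambda_w|\le0.001.\tag{3}$$

By (3), it suffices to show that $\lambda$ puts mass at least $0.89$ on the sink. Suppose it does not. A good sample whose $v$ is the sink has $\beta=0$. It cannot move forward, since $\alpha=0$ would give $\kappa=\rho_v<0.9$. So good samples use only true edges of the graph.

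Let $\kappa^*$ be the maximum of $\lambda_w+\lambda_{w^+}$ over all edges. By (3), every good sample has $\kappa\le\kappa^*+0.002$.

*Step 2: $\kappa^*\ge0.79$.* Otherwise every good sample has $\kappa\le0.8$. A target $w\ne o$ then arises either from a backward move or from staying with $\beta>0$. In both cases $w$ has a heavy successor, so $\lambda_{w^+}\ge0.009$.

Since $\kappa^*<1$, the support of $\lambda$ contains a vertex other than $o$. A successor is never $o$, so we can follow successors from this vertex forever. We obtain a cycle of at least $200$ vertices, each of mass at least $0.009$, which is impossible.

*Step 3: $\kappa^*=1$.* Let the edge $(w,w^+)$ attain $\kappa^*$. One endpoint has mass at least $0.395$, and every vertex off the edge has mass at most $0.21$. Therefore every good sample has
$$v\in\{w,w^+\},\qquad\rho_v\ge0.1,\qquad\kappa\ge\rho_w+\rho_{w^+}-0.01\ge\kappa^*-0.012.\tag{4}$$

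If $\kappa^*\ge0.85$, no good sample moves backward. All targets then lie in $\{w,w^+\}$, unless some good sample moves forward from $w^+$. Such a sample has $\alpha=0$, so $\lambda_w<0.011$. In that event every good sample has $v=w^+$, and all targets lie on the edge leaving $w^+$.

If $\kappa^*<0.85$, no good sample moves forward. All targets then lie in $\{w,w^+\}$, unless $w\ne o$ and some good sample moves backward from $w$. Such a sample has $\beta=0$, so $\lambda_{w^+}<0.011$. In that event every good sample has $v=w$, and all targets lie on the edge entering $w$.

In every case $\lambda$ is supported on one edge, so $\kappa^*=1$.

*Step 4: contradiction.* By (4), every good sample now has $\kappa\ge0.9$. Each target arises either from a forward move or from staying with $\alpha>0$, so it has a heavy predecessor. By (3), every vertex in the support of $\lambda$ has its predecessor in the support. The support therefore contains a cycle, although it has at most two vertices. ∎

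**Proof of Lemma 4.** Fix $a$ and $k$. The number $f_k^\pi(a)$ depends on $\pi$ only if $v(a)=(i,200)$ for some $i$, or $v(a)=(r,1)$ for some $r\in[N]$.

In the first case, let $g(r)$ be coordinate $k$ of the target's codeword when $v^+=(r,1)$. The same rule applies for all $r$ such that $(r,1)$ is not heavy. On those $r$, either $g$ is constant or $g(r)=(c_{(r,1)})_k$. The remaining values can be corrected using the coordinates $e_r$, with coefficients of absolute value at most $2$.

By (2), we obtain
$$g(r)=\bar g+\zeta^\top\phi(r)\quad(r\in[N]),\qquad\|\zeta\|\le\sqrt{1+8\cdot10^4}<300,$$
where $\bar g$ is the mean of $g$ over $[N]$. Thus $f^\pi_k(a)=\bar g+\zeta^\top\phi(\pi(i))$. This also holds when $v(a)$ is the sink, because $\phi(0)=0$.

The second case is the same with $\psi$ in place of $\phi$. Finally, $f_k^\pi(a)$ enters the payoffs with coefficient $\pm\frac18$. ∎

### A.3 Convex Hulls of Large Families

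**Proof of Lemma 5.** Independently of $\pi$, choose a uniformly random sequence $r_1,r_1',\dots,r_s,r_s'$ of distinct elements of $[N]$, and set $r=r_1$. The transpositions $(r_q\ r_q')$ generate a group $H$ of order $2^s$. It acts freely on permutations by left composition.

Call an index $q$ *stuck* if no $h\in H$ that involves the $q$th transposition satisfies $h\pi\in A$. If $S$ indices are stuck, then $|A\cap H\pi|\le2^{s-S}$. For fixed $H$,
$$\mathbb E_\pi2^S\le\mathbb E_\pi\frac{2^s}{|A\cap H\pi|}=\frac{2^s\cdot\#\{\text{orbits meeting }A\}}{|A|}\le\frac{(N+1)!}{|A|}\le e^D.$$
By Jensen's inequality, $\mathbb ES\le D/\ln2$. By exchangeability, index $1$ is stuck with probability at most $1.5D/s$.

If index $1$ is not stuck, choose $\pi^*=h\pi\in A$ with $h$ involving $(r\ r_1')$. Otherwise set $\pi^*=\pi$. Then
$$\bar t=\mathbb E[t(\pi^*)\mid\pi,r]\in\mathrm{conv}\,t(A).$$
Let $P=\Pr[1\text{ is stuck}\mid\pi,r]$. We compare $\bar t$ with $t(\pi;r)$ entry by entry.

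*The two erased entries.* Unless index $1$ is stuck, these entries of $t(\pi^*)$ equal $\phi(r_1')$ and $\psi(\pi^{-1}(r_1'))$. Given $\pi$ and $r$, the element $r_1'$ is uniform on $[N]\setminus\{r\}$. Since $\phi$ and $\psi$ are centered, these two random vectors have conditional means
$$-\frac{\phi(r)}{N-1}\qquad\text{and}\qquad-\frac{\psi(\pi^{-1}(r))+\psi(\pi^{-1}(0))}{N-1}.$$
The norms of the two corresponding entries of $\bar t$ therefore sum to at most $3R/(N-1)+4RP$.

*The other entries.* The successor entry of $j(\pi)$ stays zero. Every remaining entry belongs to the edge entering some block $r''\in[N]\setminus\{r\}$. It changes only if $r''$ was chosen, which has conditional probability $(2s-1)/(N-1)\le2s/N$. Each such entry of $\bar t$ thus has error at most $4Rs/N$. There are fewer than $2N$ of them, so their joint Euclidean error is at most $6Rs/\sqrt N$.

Altogether, $\|\bar t-t(\pi;r)\|\le4RP+10Rs/\sqrt N$. Taking expectations proves the claim. ∎

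**Proof of Lemma 6.** The convolution of two log-concave functions is log-concave (Prékopa, 1973). Applying this to the indicator of $C$ and a Gaussian density gives the first claim.

The likelihood ratio of $\mathcal N(t,\delta^2I)$ to $\mathcal N(t',\delta^2I)$ has $p$th moment $\exp(p(p-1)\|t-t'\|^2/(2\delta^2))$ under the latter law. For $p>1$, Hölder's inequality therefore gives
$$F(t')\ge F(t)^{p/(p-1)}\exp\big(-p\|t-t'\|^2/(2\delta^2)\big).$$
Take $p=1+100D$. Then $F(t)^{1/(p-1)}\ge e^{-0.01}$ and $p/2\le51D$. ∎

### A.4 Proof of Theorem 1

Set
$$D=\lfloor N^{1/5}\rfloor,\qquad s=\lceil N^{7/20}\rceil,\qquad\delta=1/n.$$
Suppose $\mathcal G_{n,2}$ is partitioned into $K\le e^{D/2}$ $\epsilon_0$-cells. For each cell $z$, fix a common $\epsilon_0$-NE and let $J_z$ be its label. Let $C_z$ be the preimage of the cell under the map of Lemma 4, and put $F_z(t)=\Pr[t+\delta Z\in C_z]$. The sets $C_z$ are convex and disjoint, so
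$$\sum_zF_z(t)\le1\qquad\text{for every }t.\tag{5}$$

*Noisy tables have the correct label.* Each entry of $u(t(\pi)+\delta Z)-u^\pi$ is a centered Gaussian with standard deviation at most $40/n$. With probability at least $1-n2^ne^{-\Omega(n^2)}$, all these entries are at most $\epsilon_0$ in absolute value. The noisy game then lies in $\mathcal G_{n,2}$, and each of its $\epsilon_0$-NE is a $3\epsilon_0$-NE of $u^\pi$. By Lemma 3, its cell has label $j(\pi)$.

Give each triple $(\pi,r,z)$ the weight $F_z(t(\pi))/(N\cdot(N+1)!)$. The total weight is at most $1$. We have just shown that the triples with $J_z=j(\pi)$ have weight $1-o(1)$.

*Most triples survive a cut.* For $1\le q\le100D$, define the class
$$A_{z,q}=\{\pi:e^{-q/100}<F_z(t(\pi))\le e^{-(q-1)/100}\}.$$
Discard three kinds of triples.

1. Those with $F_z(t(\pi))\le e^{-D}$. Their weight is at most $Ke^{-D}=o(1)$.
2. Those whose class has fewer than $e^{-D}(N+1)!$ members. Their weight is at most $100DKe^{-D}=o(1)$.
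3. The remaining triples for which $t(\pi;r)$ is farther than $N^{-1/8}$ from $\mathrm{conv}\,t(A_{z,q})$, where $A_{z,q}$ is the class containing $\pi$. By Lemma 5 and Markov's inequality, they form an $O(RN^{-3/20+1/8})=o(1)$ fraction of each class's triples. Weights within a class differ by a factor of at most $e^{0.01}$, so their total weight is $o(1)$.

For a surviving triple, choose $t\in\mathrm{conv}\,t(A_{z,q})$ within $N^{-1/8}$ of $t(\pi;r)$. Log-concavity gives
$$F_z(t)\ge e^{-q/100}\ge\max\{e^{-D},\ e^{-0.01}F_z(t(\pi))\}.$$
Lemma 6 then gives, for large $n$,
$$F_z(t(\pi;r))\ge\exp\big(-0.02-51n^2N^{-1/20}\big)F_z(t(\pi))\ge0.9\,F_z(t(\pi)).$$
Summing over the surviving triples with the correct label, we obtain, for uniform $\pi$ and $r$,
$$\mathbb E_{\pi,r}\sum_{z:\,J_z=\pi^{-1}(0)}F_z(t(\pi;r))\ge0.8.$$

*The two completions conflict.* The map $(\pi,r)\mapsto((0\ r)\circ\pi,r)$ preserves the uniform distribution. By (1), we also have
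$$\mathbb E_{\pi,r}\sum_{z:\,J_z=\pi^{-1}(r)}F_z(t(\pi;r))\ge0.8.$$
The two sums range over disjoint sets of cells, so adding them contradicts (5). Hence $K>e^{D/2}=2^{2^{\Omega(n)}}$. The statement about losses follows from Lemma 1. ∎

## B Upper Bounds on the Margin

Assume $\gamma>0$. An affine function from the unit cube to $[-1,1]$ has coefficients of $\ell_1$-norm at most $2$, so it is $2$-Lipschitz for $\|\cdot\|_\infty$. The value $V$ is an infimum of such functions. It is therefore concave, $2$-Lipschitz and $[-1,1]$-valued.

### B.1 Proof of Theorem 2(a)

Let $\bar u^{\pi,r}$ be the average of $u^{(r\ r')\circ\pi}$ over $r'\in[N]$, where $(r\ r)$ is the identity. Every game in this average has sink block $j(\pi)$. Put $\bar V=\mathbb E_\pi V(u^\pi)$.

As in the proof of Lemma 4, each payoff depends on at most one pointer, of the form $\pi(i)$ or $\pi^{-1}(r'')$. A given pointer is changed by $(r\ r')$ with probability at most $2/N$. Since payoffs lie in $[\frac14,\frac34]$, we have $\|\mathbb E_r\bar u^{\pi,r}-u^\pi\|_\infty\le1/N$. Concavity and the Lipschitz bound give
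$$\mathbb E_{\pi,r}V(\bar u^{\pi,r})\le\bar V+2/N.\tag{6}$$

Let $\pi'=(0\ r)\circ\pi$. Then $\|\bar u^{\pi,r}-\bar u^{\pi',r}\|_\infty\le1/N$, for the following reasons.

- In both averages, the successors of blocks $j(\pi)$ and $j(\pi')$ are uniform on $[N]$, using our convention at the sink.
- The predecessor of block $r$ is uniform over all blocks except $j(\pi)$ in one average, and except $j(\pi')$ in the other. These laws have total variation distance $1/N$.
- Every other pointer agrees in the two averages for all but at most one value of $r'$.

For any $\theta$, the label of $\boldsymbol x(\theta)$ differs from $j(\pi)$ or from $j(\pi')$. By Lemma 3, $\theta$ is more than $\gamma$ suboptimal in every game of one of the two averages. Since the loss is affine,
$$2\mathcal L(\theta;\bar u^{\pi,r})+\frac2N\ge\mathcal L(\theta;\bar u^{\pi,r})+\mathcal L(\theta;\bar u^{\pi',r})\ge\gamma+\mathbb E_{r'}\big[V(u^{(r\ r')\circ\pi})+V(u^{(r\ r')\circ\pi'})\big].$$
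Take the infimum over $\theta$ and average over $\pi$ and $r$. The right side becomes $\gamma+2\bar V$. By (6), $\gamma\le6/N$. ∎

### B.2 Proof of Theorem 2(b)

We build a martingale of games whose equilibrium changes at least $m^n/2-1$ times in expectation. Each change is charged $\gamma$ against the expected value.

*Strict games.* Let $g=1/(4nm)$. Assign a vector $y_h\in[0,1]^m$ to each history $h\in[m]^{k-1}$, for $k\in[n]$, and set
$$u_k(\boldsymbol a)=y_{a_1\dots a_{k-1}}(a_k).$$
Call the game *strict* if every $y_h$ has an entry that exceeds all its other entries by at least $g$. Following these best entries from the empty history defines the *greedy* joint action.

In an $\epsilon$-NE of a strict game, each player deviates from the greedy joint action with probability at most $g/(4n)$. To see this, suppose it holds for all players before $k$. Then player $k$'s greedy action beats each other action by at least $(1-g/4)g-g/4\ge g/2$. So player $k$ deviates with probability at most $2\epsilon/g\le g/(4n)$.

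The greedy joint action thus has probability above $\frac12$. Hence strict games with different greedy joint actions share no $\epsilon$-NE.

*Switches.* Suppose the greedy joint action of a strict game $u$ passes through $h$, and $y_h=\frac12\mathbf1+ge_l$ with $l<m$. A *switch* at $h$ replaces $y_h$ by
$$\begin{cases}\frac12\mathbf1+ge_{l+1}&\text{with probability }1-2g\quad\text{(success)},\\[2pt]\frac12\mathbf1+\frac12e_l-(\frac12-g)e_{l+1}&\text{with probability }2g\quad\text{(failure)}.\end{cases}$$
The new game $u'$ is strict and has mean $u$. A success changes the greedy joint action.

If $\mathcal L(\theta;u)\le V(u)+\gamma$, then $\boldsymbol x(\theta)$ is an $\epsilon$-NE of $u$. After a success it is not an $\epsilon$-NE of $u'$, so $\mathcal L(\theta;u')>V(u')+\gamma$. Using $\mathcal L(\theta;u)=\mathbb E\mathcal L(\theta;u')$ and taking the infimum over such $\theta$, we find
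$$V(u)\ge\mathbb EV(u')+\gamma\Pr[\text{success}].\tag{7}$$

*The martingale.* Start with $y_h=\frac12\mathbf1+ge_1$ for all $h$, and call the following procedure on the empty history.

> Visit$(h)$: If $h$ has length $n$, return. Otherwise, for $l=1,\dots,m$, call Visit$(hl)$ and then, if $l<m$, perform a switch at $h$. Return as soon as a switch at $h$ fails.

During Visit$(h)$, the greedy joint action passes through $h$, so (7) applies to every switch. A history of length $n$ is visited exactly when a specified set of fewer than $nm$ switches at its prefixes all succeed. This has probability at least $1-2gnm=\frac12$.

The number of successes is one less than the number of visited histories of length $n$. Summing (7) over the run gives $2\ge\gamma(m^n/2-1)$. Since $m^n\ge4$, we conclude that $\gamma\le8m^{-n}$. ∎

## C Losses Computed from One Play

For $u\in\mathcal G_{\nu,2}$, define a random *sparse tensor* $U$ as follows. Choose a uniform player-action pair $(k,l)$ and a uniform $T\in[0,1]$. Set $U_k(l,a_{-k})=\mathbf 1[T<u_k(l,a_{-k})]$ for all $a_{-k}$, and set all other entries to zero. Then $\mathbb EU=u/(2\nu)$.

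The view $U[\boldsymbol a]$ equals the unit vector at $(k,l)$ with probability $u_k(l,a_{-k})/(2\nu)$, and is zero with the remaining probability. In particular, the law of each view is affine in $u$.

**Proof of Theorem 3(a).** Use the sparse tensor with $\nu=n$ as the oracle. The expected loss is affine in $u$. Its minimizers decode to $\epsilon$-NE of $u/(2n)$, which are $\epsilon_0$-NE of $u$. Theorem 1 applies. ∎

**Proof of Theorem 3(b).** We let additional players supply the noise. Put $\nu=\lfloor n/3\rfloor$. Take $\nu$ *main* players and $\nu$ pairs of *coin* players. Any remaining players receive payoff zero and affect nobody.

Each coin pair plays matching pennies with payoffs in $\{0,1\}$. If its $\pm1$ actions have means $y$ and $y'$, its two regrets sum to $(|y|+|y'|)/2$. Since $\epsilon\le\frac18$, all coin probabilities in an $\epsilon$-NE lie in $[\frac14,\frac34]$. Let $\Theta'\subseteq\Theta$ consist of the parameters whose decoded coin probabilities lie in this interval. For $\theta\in\Theta'$, every joint action $\omega$ of the coin players has probability at most $\mu=(3/4)^{2\nu}$.

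Given $u\in\mathcal G_{\nu,2}$, draw an independent sparse tensor $U^\omega$ for each $\omega$. Let $\tilde u\in\mathcal G_{n,2}$ pay the main players according to $U^\omega$ when the coins play $\omega$. Each realization of $\tilde u$ is an ordinary game with exact payoffs, and all minimizers of its loss lie in $\Theta'$.

A view of $\tilde u$ depends on the random tensors only through one view of one $U^\omega$. Therefore
$$\bar{\mathcal L}(\theta;u)=\mathbb E\,\mathcal L(\theta;\tilde u),\qquad\theta\in\Theta',$$
is affine in $u$.

For $\theta\in\Theta'$, the number $\mathcal L(\theta;\tilde u)$ is a weighted average over $\omega$ of independent variables in $[-1,1]$. The squared weights sum to at most $\mu$. The same is true of each of the $2\nu$ expected payoffs of a main player's action against $\boldsymbol x(\theta)$.

By Hoeffding's inequality and a union bound, the following two statements hold for all $\theta\in\Theta'$, except with probability at most $|\Theta|(4\nu+2)e^{-\gamma^2\epsilon^2/(8\mu)}$:

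- $|\mathcal L(\theta;\tilde u)-\bar{\mathcal L}(\theta;u)|\le\gamma/2$.
- Each of those $2\nu$ expected payoffs is within $\epsilon$ of its value in $u/(2\nu)$.

Suppose this probability bound is less than $1$. For each $u$, fix a realization for which both statements hold. Any minimizer of $\bar{\mathcal L}(\cdot;u)$ is then within $\gamma$ of optimal for $\tilde u$, so it decodes to an $\epsilon$-NE of $\tilde u$. The main players' strategies form a $3\epsilon$-NE of $u/(2\nu)$. Since $6\nu\epsilon\le\epsilon_0$, they form an $\epsilon_0$-NE of $u$. Theorem 1 gives $\log_2|\Theta|\ge2^{\Omega(n)}$.

Otherwise,
$$\ln|\Theta|+\ln(4\nu+2)\ge\gamma^2\epsilon^2(4/3)^{2\nu}/8.$$
No profile is an $\epsilon$-NE of all games, so $|\Theta|\ge2$. The left side is thus $O(\log n)\cdot\log_2|\Theta|$, and $\log_2|\Theta|\ge\gamma^22^{\Omega(n)}$ follows. ∎

## D One-Sample Constructions

**Proof of Proposition 1.** Let $\Theta$ be the set of games whose payoffs are multiples of $1/\lceil2/\epsilon\rceil$. Decode $\theta$ to a fixed exact NE of $\theta$, and define
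$$\mathcal L(\theta;u)=\frac1{nm^n}\sum_{k,\boldsymbol a}\big(\theta_k(\boldsymbol a)^2-2\theta_k(\boldsymbol a)u_k(\boldsymbol a)\big).$$
This is affine in $u$ and takes values in $[-1,1]$. Up to a term independent of $\theta$, it is the mean squared error.

Every payoff is within $\epsilon/4$ of the grid. If $\theta$ is within $\epsilon^2/(8nm^n)$ of optimal, every entry therefore has squared error at most $\epsilon^2/16+\epsilon^2/8<\epsilon^2/4$. Hence $\|\theta-u\|_\infty\le\epsilon/2$, and $\boldsymbol x(\theta)$ is an $\epsilon$-NE of $u$. ∎

**Proof of Proposition 2.** Blum and Mansour (2007) give a deterministic rule that maps past reward vectors in $[0,1]^m$ to a mixed strategy. Its swap regret is $O(\sqrt{Tm\log m})$ on every sequence of length $T$. Choose $T=O(m\epsilon^{-2}\log m)$ so that the average swap regret is at most $\epsilon/2$.

Put $\xi=1/\lceil4/\epsilon\rceil$ and $Q=nmT$, and let $\Theta=\{0,\xi,\dots,1\}^Q$. Read $\theta$ as a list, in order of rounds, of the rewards fed to $n$ copies of this rule. It determines profiles $\boldsymbol x^1,\dots,\boldsymbol x^T$. Decode $\theta$ to the uniform mixture of these product distributions.

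If coordinate $i$ belongs to round $t$, player $k$ and action $l$, let $q_i=u_k(l,x^t_{-k})$ be the true reward. It is linear in $u$ and depends only on coordinates of $\theta$ before $i$. With $\sigma=\xi^2/8$, define the affine loss
$$\mathcal L(\theta;u)=\sum_{i=1}^Q\sigma^i(\theta_i^2-2\theta_iq_i).$$

Suppose $|\theta_i-q_i|>\xi$, and move $\theta_i$ to a grid point nearest $q_i$. Earlier terms do not change, and term $i$ falls by more than $\frac34\xi^2\sigma^i$. Later terms rise in total by at most $2\sigma^{i+1}/(1-\sigma)\le\frac12\xi^2\sigma^i$. So $\theta$ was not a minimizer.

Every minimizer thus has $|\theta_i-q_i|\le\xi$ for all $i$. Each player's average swap regret for the true rewards is then at most $\epsilon/2+2\xi\le\epsilon$, so the decoded distribution is an $\epsilon$-correlated equilibrium. The size is $Q\log_2(\lceil4/\epsilon\rceil+1)$, as claimed. ∎
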